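# Rare Resets from an Unknown Source: A Square-Root Query Law for MCMC on Connected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a subpolynomial factor, how much rare resets can reduce the worst-case query cost of Markov Chain Monte Carlo on a network. Let $\pi$ be a distribution, known up to normalization, on a connected graph with $m$ edges. Resets are independent draws from an *unknown* distribution $\mu$ with $\kappa=\sum_x\pi(x)^2/\mu(x)<\infty$. Using $k$ resets and $t\le 2m$ neighbor queries, our scheme estimates the $\pi$-average of any $[0,1]$-valued function with mean absolute error $e^{O(\sqrt{\log m})}\sqrt{\kappa m/(kt)}$. No mixing assumption is made. For $\kappa\ge2$, $k\le t\le m/20$ and large $m$, every algorithm has worst-case error $\Omega(\min\{1,\sqrt{\kappa m/(kt)}\})$. The main tool is a reversible chain that makes $O(1)$ expected queries per transition and has subpolynomial effective resistances on every connected graph. The bounds count resets and queries, not computation on stored data.

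**Keywords:** Markov Chain Monte Carlo · Rare resets · Network sampling · Unknown sampling bias · Effective resistance · Query complexity

## 1 Introduction

We show that rare resets can remove the mixing time from the query cost of MCMC, even when they come from a biased source whose probabilities are unknown. For fixed accuracy and bounded $\chi^2$-divergence of the target from the source, a total of $m^{1/2+o(1)}$ resets and queries suffices on every connected graph with $m$ edges, for every target. The exponent $1/2$ is optimal. More generally, the number of resets and the number of queries enter the error bound through their product.

Section 2 introduces the chain behind this result and states its key property. Section 3 gives the sampling scheme, the main error bound and a mixing bound. Section 4 contains the lower bounds, Sect. 5 two variants, and Sect. 6 some open questions. The proofs are collected in an appendix.

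The question comes from Borkar and Chaudhuri [6]. They proved that resets of vanishing frequency preserve the limit of MCMC averages, and observed large gains on clustered networks. They also noted that practical resets would come from heuristics, such as moving to a user in another country. Their error bound does not exhibit a gain, and they left its quantification open. We ask what the best scheme can extract from such resets.

Several earlier results bear on this question. Without resets, estimating a node average can require a number of queries of the order of the mixing time times the average degree [12]. The square-root bounds of [5,7] for related estimation problems also carry a mixing or relaxation time factor. The restarts of [4] improve mixing, but must be uniform. When only biased samples are available, Eden et al. [13] show that removing an unknown bounded bias on $s$ items takes a number of samples whose exponent in $s$ tends to one as the tolerance decreases.

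The closest work is the supernode method of [2,3], which merges a set of seeds and averages over random walk tours from it. It is consistent for any seeds, and the variance bound in [3] involves the spectral gap of the merged graph. We use the same form of estimator with a different chain. The gains are as follows.

- The error bound holds for all connected graphs and all targets, with no spectral quantity in it.
- The scheme has no parameters other than its two budgets, and never evaluates a reset probability.
- The trade-off between resets and queries is optimal up to a factor $m^{o(1)}$ in the range of Theorem 4. With simple random walk tours, the same estimator can fail with budgets $m^\theta$ for any $\theta\in(1/2,2/3)$.

There are two limitations. As in [12], our cost is access to the network, and the walk may take many more steps on stored edges than it makes queries. Also, our subpolynomial factor is large, so the results concern exponents rather than practical constants.

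Some ingredients have precedents. Random landmarks were used to shorten walks by Broder et al. [8], and heavy-tailed exploration budgets by Chazelle et al. [10]. Lifted chains [11] and steered walks [9] also overcome diffusive motion, using constructions based on the whole graph. For importance sampling with an unknown proposal in smooth continuous models, see [14].

## 2 A Resistance Bound

This section states the result on which our upper bounds rest. Its corollary shows how resets enter.

Let $G=(S,\mathcal E)$ be a connected simple graph with $s\ge2$ nodes and $m$ edges. Write $d(x)$ for the degree of $x$, $d(A)=\sum_{x\in A}d(x)$ and $M=2m$. The target is $\pi=w/Z$, where $w\ge0$ and $Z=\sum_xw(x)>0$. We wish to estimate $\pi(g)=\sum_x\pi(x)g(x)$ for some $g:S\to[0,1]$. Two operations are available.

- A *reset* returns an independent sample from an unknown distribution $\mu$ on $S$.
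- A *query* $(x,i)$, for a node $x$ already seen and $1\le i\le d(x)$, returns the $i$-th neighbor of $x$.

Every returned node comes with its values of $d,w,g$. Going back to a node already seen is free. The quality of the resets is measured by

$$\kappa=\sum_{x:\pi(x)>0}\frac{\pi(x)^2}{\mu(x)}=1+\chi^2(\pi\|\mu),$$

which we assume finite. If $\mu\ge\alpha\pi$, then $\kappa\le1/\alpha$. Logarithms are natural unless indicated.

Put

$$q(r)=\frac1{r(1+\log r)^2},\qquad r\ge1.$$

This function decreases, $q(1)=1$, and $\sum_{r\ge1}q(r)\le2$. A *leap* from $x$ is the following move.

1. Draw independent positive integers $L$ and $B$, with $P(L=n)\propto q(n)$ and $P(B\ge r)=q(r)$.
2. Run a simple random walk from $x$ for $L$ steps, storing the answers to queries for the duration of this leap.
3. If the walk ever uses more than $B$ distinct undirected edges, abort it and stay at $x$. Otherwise move to its endpoint.

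A leap makes at least one and at most $2B+1$ queries, hence at most five on average. Let $K$ be its transition matrix.

For a walk $\beta=(\beta_0,\dots,\beta_n)$, let $|\beta|=n$ and let $R(\beta)$ be its number of distinct undirected edges. Set

$$p(\beta)=\prod_{i<n}\frac1{d(\beta_i)},\qquad \omega(\beta)=d(\beta_0)p(\beta).$$

For $x\ne y$,

$$d(x)K(x,y)=\sum_{\beta:x\to y}\omega(\beta)\,P(L=|\beta|)\,q(R(\beta)).\tag{1}$$

Each factor is unchanged when $\beta$ is reversed. Thus $K$ is reversible with respect to $d$. It is irreducible because it includes single steps. Its Dirichlet form is

$$\mathcal D(f)=\frac12\sum_{x,y}d(x)K(x,y)\,(f(x)-f(y))^2.$$

**Theorem 1.** *There is an absolute constant $C_0$ such that, for every connected $G$, every $f:S\to\mathbb R$ and all $y,z\in S$,*

$$(f(y)-f(z))^2\le\rho\,\mathcal D(f),\qquad \rho:=C_0e^{15\sqrt{\log M}}.$$

*Equivalently, all effective resistances in the network with conductances (1) are at most $\rho$.*

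For simple random walk, the effective resistance can be as large as $m$. To see why leaps do better, consider a path. Moving a distance $r$ takes about $r^2$ steps there, but only about $r$ queries, so long moves are cheap. On an expander long moves are expensive, and the budget $B$ suppresses them. The difficulty lies in graphs that combine these behaviors at many scales. The proof locates a scale at which the rarity of crossing a range of values of $f$ is offset by the reuse of edges during a crossing.

Let $\{X_n\}$ be the chain with matrix $K$, and let $\tau_y,\tau_A$ denote its hitting times, with time zero allowed. For nonempty $A\subseteq S$, define

$$\mathcal G_A(x,y)=\frac1{d(y)}E_x\sum_{n<\tau_A}I\{X_n=y\},\qquad \Gamma_A=\sum_{x,y}\pi(x)\pi(y)\mathcal G_A(x,y).$$

**Corollary 1.** *For every nonempty $A$,*

$$\mathcal G_A(x,y)\le\rho\,P_x(\tau_y<\tau_A).\tag{2}$$

*If $A$ is the set of nodes returned by $k\ge1$ resets, then*

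$$E\,\Gamma_A\le\frac{\rho\kappa}{k+1}.\tag{3}$$

## 3 Applications to Network Sampling

Make $k$ resets and call the resulting set $A$ the set of *seeds*. A *tour* starts at $a\in A$ with probability $d(a)/d(A)$ and leaps until time $\tau^+=\min\{n\ge1:X_n\in A\}$. It records

$$Y^g=d(A)\sum_{0<n<\tau^+}\frac{w(X_n)g(X_n)}{d(X_n)},$$

and likewise $Y^1$ for the constant function $1$. If $N$ tours are completed within $t$ queries, we estimate $Z_g=\sum_xw(x)g(x)$ and $\pi(g)$ by

$$\hat Z_g=\sum_{a\in A}w(a)g(a)+\frac1N\sum_{i=1}^NY_i^g,\qquad \hat g=\frac{\hat Z_g}{\hat Z_1}.\tag{4}$$

An empty average and the ratio $0/0$ are read as zero. Algorithm 1 summarizes the scheme.

**Algorithm 1.** Leaps with Rare Resets

```
procedure LRR(k, t)
    A = set of nodes returned by k resets
    repeat
        draw x from A with probability d(x)/d(A)
        num = 0;  den = 0
        x = Leap(x)
        while x is not in A do
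            num = num + w(x)g(x)/d(x)
            den = den + w(x)/d(x)
            x = Leap(x)
        record the pair (d(A)·num, d(A)·den)
    stop as soon as query t+1 is needed, discarding the unfinished tour
    return the estimates (4)
```

Our main result is the following.

**Theorem 2.** *There is an absolute constant $C$ such that, for every connected $G$, all $w,g,\mu$ as above, all $k\ge1$ and $1\le t\le M$,*

$$E|\hat g-\pi(g)|\le Ce^{8\sqrt{\log M}}\sqrt{\frac{\kappa m}{kt}}.$$

*The same bound holds for $E|\hat Z_g-Z_g|/Z$, and in particular for the relative error in the normalizing constant.*

Thus error $\epsilon$ is reached with

$$k+t\le\frac{\sqrt\kappa\;m^{1/2+o(1)}}{\epsilon}.$$

If the required $t$ exceeds $M$, one reads the whole graph instead. The bound keeps this form when $k$ is of order $t/\log t$, the frequency used in [6]. If $\mu$ were known, importance sampling would give error $O(\sqrt{\kappa/k})$. The price of not knowing it is the additional factor $m^{o(1)}\sqrt{m/t}$.

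For example, let $\pi$ be uniform and let the nodes be partitioned into $c$ clusters. Suppose a reset picks a cluster uniformly and then a node uniformly within it. Then $\kappa\le c$. Node averages and the number of nodes can therefore be estimated at cost $\sqrt c\,m^{1/2+o(1)}/\epsilon$, whatever the sizes of the clusters, their internal structure or the bottlenecks between them.

The seeds also accelerate mixing in the usual sense. Suppose $w>0$, and merge $A$ into one state $*$. Consider the following continuous-time process, started at $*$.

- At $x\notin A$, wait an exponential time of mean $\pi(x)/d(x)$ and then leap.
- At $*$, wait an exponential time of mean $\pi(A)/d(A)$, choose $a\in A$ with probability $d(a)/d(A)$, and leap from $a$.

Its *output* at a given time is the current node, or a draw from $\pi(\cdot\mid A)$ if the state is $*$. Using $w$ in place of $\pi$ only rescales the clock by $Z$.

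**Theorem 3.** *Let $w>0$. For every nonempty $A$, this process is reversible and its stationary output has law exactly $\pi$. Suppose further that $\mu\ge\alpha\pi$ for some $\alpha>0$, let $\eta\in(0,1)$, and put*

$$h=\frac{2\rho\log(2s/\eta)}{\alpha k}.$$

*With probability at least $1-\eta$ over the $k$ resets, the following holds for all $0<\epsilon\le1/2$. The output at time $h\log(1/\epsilon)$ is within $\epsilon$ of $\pi$ in total variation, and the expected number of queries up to that time is at most $5Mh(1+\log(1/\epsilon))$.*

Measured in queries, the mixing time from $*$ is therefore at most $m^{1+o(1)}/(\alpha k)$ for fixed $\eta$. The conflict discussed in [6], between faster mixing and a perturbed stationary law, does not arise here. The process moves between seeds only when it has reached one, and this preserves detailed balance whatever the bias of the source.

## 4 Hard Instances

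### 4.1 Arbitrary Algorithms

Theorem 2 has the right dependence on $m$, $\kappa$, $k$ and $t$ simultaneously.

**Theorem 4.** *Let $m$ exceed a sufficiently large absolute constant, let $\kappa_0\ge2$, and let $1\le k\le t\le m/20$. For every randomized algorithm making at most $k$ resets and $t$ queries, in any adaptive order, there is an instance on which*

$$E|\hat g-\pi(g)|\ge\frac1{800}\min\left\{1,\sqrt{\frac{\kappa_0m}{kt}}\right\}.$$

*The instance is a connected graph with at most $m$ edges and maximum degree three, with $\pi$ uniform and $\mu\ge\pi/\kappa_0$.*

In this range, Theorems 2 and 4 determine the minimax error over instances with at most $m$ edges and $\kappa\le\kappa_0$, up to a factor $e^{O(\sqrt{\log m})}$. For fixed $\kappa_0\ge2$, small fixed error and $k\le\sqrt m$, the optimal number of queries is $m^{1+o(1)}/k$. In this sense $k$ resets buy a $k$-fold speed-up, and no more.

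### 4.2 Simple Random Walk Tours

The leaps cannot be dispensed with, even if all answers are stored permanently.

**Proposition 1.** *Fix $\theta\in(1/2,2/3)$ and let $k=t=\lceil m^\theta\rceil$. In Algorithm 1, replace each leap by one simple random walk step, and make repeated queries free. There is a sequence of instances with $m\to\infty$, $\kappa=1$ and $\pi(g)=1/2$ on which $\hat Z_g/Z_g\to0$ in probability.*

With leaps and the same budgets, Theorem 2 gives $\hat Z_g/Z_g\to1$ in probability.

## 5 Variants in the Algorithm

### 5.1 Variations in the Reset Mechanism

The resets need not be independent or identically distributed. Suppose only that the seed set satisfies

$$P(A\cap F=\emptyset)\le e^{-\alpha k\pi(F)}\qquad\text{for all }F\subseteq S.\tag{5}$$

Then Theorem 3 holds as stated, and Theorem 2 holds with $1/\alpha$ in place of $\kappa$. This is verified in the proof of Theorem 3. Condition (5) holds whenever each reset, given the earlier ones, has law at least $\alpha\pi$. An adversary may choose the rest of its law.

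It also covers the reset rule of [6], which chooses uniformly among the $c-1$ clusters other than the current one and then picks a uniform node there. Let $\pi$ be uniform and apply this rule twice, starting in cluster $C$. The first reset lands in $F\setminus C$ with probability at least $\pi(F\setminus C)/c$. The second lands in $F\cap C$ with probability at least $\pi(F\cap C)/c$. Each pair thus meets $F$ with conditional probability at least $\pi(F)/(2c)$, and (5) holds for $k\ge2$ with $\alpha=1/(6c)$.

### 5.2 Variations in the Walk Length

The variable $L$ has infinite mean. If a bound $\bar M\ge M$ is available, replace $L$ by $\min\{L,\bar M^4\}$. Reversibility is unaffected, and the proof of Theorem 1 uses only walks of length at most $M^4$. All the upper bounds remain valid, and the number of walk steps in Algorithm 1 becomes polynomial in $\bar M$.

## 6 Conclusions and Future Work

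We have identified the worst-case trade-off between rare resets and queries when the reset law is unknown, up to a subpolynomial factor. Connectivity is the only property of the graph that the upper bounds use.

Two questions remain. One is whether $e^{O(\sqrt{\log m})}$ can be replaced by a power of $\log m$. The other is whether the total running time, including work on stored edges, can also be made $m^{1/2+o(1)}$.

## A Appendix

We use three standard facts from [1, Chaps. 2 and 3].

**(F1)** For disjoint nonempty $U_0,U_1\subseteq S$, consider the walks from $U_0$ to $U_1$ with no interior node in $U_0\cup U_1$. Their total $\omega$-weight is the effective conductance between the two sets in $G$. In particular, it is at least $1/m$.

**(F2)** For an irreducible chain with invariant measure $d$, a tour from $A$ satisfies, for every function $\phi$,

$$d(A)\,E\sum_{0\le n<\tau^+}\phi(X_n)=\sum_xd(x)\phi(x).$$

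**(F3)** For a finite irreducible continuous-time chain with transition function $p_u$ and stationary law $\pi$,

$$\int_0^\infty\left(\frac{p_u(x,x)}{\pi(x)}-1\right)du=E_\pi\tau_x.$$

For $U\subseteq S$, a *$U$-excursion* is a walk of positive length whose endpoints are in $U$ and whose interior nodes are not. Let $n_\beta(\gamma)$ count the occurrences of $\beta$ as a consecutive subwalk of $\gamma$.

**Lemma 1.** *For every walk $\beta$ of positive length,*

$$\sum_{U\text{-excursions }\gamma}\omega(\gamma)\,n_\beta(\gamma)\le\omega(\beta).$$

*Proof.* An occurrence splits $\gamma$ as $\gamma'\beta\gamma''$. Then $\omega(\gamma)=p(\overline{\gamma'})\,\omega(\beta)\,p(\gamma'')$, where the bar denotes reversal. The walks $\overline{\gamma'}$ and $\gamma''$ start at the two ends of $\beta$ and stop at their first visit to $U$, possibly at time zero. For each of them, the values of $p$ sum to at most one. □

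**Proof of Theorem 1:**

We may assume $f(y)=0$ and $f(z)=1$. Write $\Delta_\beta f$ for the increment of $f$ from the start of $\beta$ to its end. Since $P(L=n)\ge q(n)/2$, equation (1) gives

$$\mathcal D(f)\ge\frac14\sum_{1\le|\beta|\le M^4}\omega(\beta)\,q(|\beta|)\,q(R(\beta))\,(\Delta_\beta f)^2.\tag{6}$$

*Step 1: Choice of scale.* Let $J=[a,b]\subseteq[0,1]$ with $a<b$. A *crossing* of $J$ is a walk that starts in $\{f\le a\}$, ends in $\{f\ge b\}$, and has all its interior nodes in $\{a<f<b\}$. Let $\Phi(J,T)$ be the total $\omega$-weight of the crossings of length at most $T$.

Summing Lemma 1 over the $M$ directed edges gives $\sum_\gamma\omega(\gamma)|\gamma|\le M$, where $\gamma$ ranges over the crossings of $J$. Hence $\Phi(J,T)\le M$, and the crossings longer than $M^2$ have weight at most $1/M$. By (F1),

$$\Phi([0,1],M^2)\ge\frac2M-\frac1M=\frac1M.$$

Put $\Lambda=e^{2\sqrt{\log M}}$. Over all integers $j\ge0$, $T\ge1$ and intervals $J=[i5^{-j},(i+1)5^{-j}]\subseteq[0,1]$ with $i$ an integer, maximize

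$$\Lambda^{-j}\,\Phi(J,T)/T.$$

A value of at least $M^{-3}$ is available. Any triple attaining such a value satisfies

$$\Lambda^jT\le M^4,\tag{7}$$

so a maximizer exists. Fix one, and write $J=[a,b]$, $\Phi=\Phi(J,T)>0$ and $\delta=5^{-j-1}$. Split $J$ into consecutive intervals $J_1,\dots,J_5$ of length $\delta$. Maximality gives

$$\Phi(J_i,T')\le\Lambda\Phi\,\frac{T'}T\qquad(1\le i\le5,\ T'>0).\tag{8}$$

For noninteger $T'$ this follows by rounding down.

If $f$ changes by at least $\delta$ across some edge, then (6) gives $\mathcal D(f)\ge\delta^2/2$, which is stronger than the bound (11) that we need. Assume from now on that every edge changes $f$ by less than $\delta$.

Let $U=\{f\le a\}\cup\{f\ge b\}$. Let $\mathcal C$ be the set of crossings of $J$ of length at most $T$, so that $\mathcal C$ has weight $\Phi$. Call a node *inner* if $a+\delta\le f\le a+4\delta$ there, and call an edge inner if both its endpoints are.

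*Step 2: Most crossings use few inner edges.* In this step, probabilities refer to simple random walk, and $\tau$ is its hitting time of $U$.

Let $x$ be inner. A walk from $x$ that reaches $U$ before returning to $x$, stopped at $\tau$, is a $(U\cup\{x\})$-excursion. Either it contains a crossing of $J_5$, or its reversal contains a crossing of $J_1$. By Lemma 1 and (8),

$$d(x)\,P_x(\tau\le T,\text{ no return to }x\text{ before }\tau)\le\Phi(J_1,T)+\Phi(J_5,T)\le2\Lambda\Phi.$$

Let $e$ be an edge at $x$. Each visit to $x$ is followed by a traversal of $e$ with probability $1/d(x)$. So the expected number of visits to $x$ before $e$ is first traversed is at most $d(x)$. Decomposing at the last visit to $x$ before $\tau$, we obtain

$$P_x(\tau\le T,\ e\text{ is not traversed by time }\tau)\le2\Lambda\Phi.\tag{9}$$

Now start at any inner node. List the distinct inner edges $e_1,e_2,\dots$ traversed before $\tau$, in order of first traversal. Let $E_{i,u}$ be the event that $\tau\le T$ and that $e_i$ exists and is traversed exactly $u$ times by time $\tau$. The strong Markov property at its $u$-th traversal, together with (9), gives $P(E_{i,u})\le2\Lambda\Phi$.

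Suppose $\tau\le T$ and at least $r$ distinct inner edges are used. Then at least $r/2$ of $e_1,\dots,e_r$ are traversed at most $2T/r$ times. So at least $r/2$ of the events $E_{i,u}$ with $i\le r$ and $u\le2T/r$ occur. By Markov's inequality,

$$P(\tau\le T,\text{ at least }r\text{ distinct inner edges are used})\le\frac2r\cdot r\cdot\frac{2T}r\cdot2\Lambda\Phi=\frac{8\Lambda\Phi T}r.$$

Every $\gamma\in\mathcal C$ begins with a crossing of $J_1$ of length at most $T$. This initial part ends at an inner node and uses no inner edge. The weight of $\gamma$ is the $\omega$-weight of this part times the probability $p$ of the remainder. The members of $\mathcal C$ with at least $r$ distinct inner edges therefore have weight at most

$$\Phi(J_1,T)\,\frac{8\Lambda\Phi T}r\le\frac{8\Lambda^2\Phi^2T}r.$$

Set $r_0=32\Lambda^2\Phi T$ and take $r=\lceil r_0\rceil$. Outside a family of weight at most $\Phi/4$, the members of $\mathcal C$ have fewer than $r_0$ distinct inner edges.

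*Step 3: Most crossings contain many useful subwalks.* By Lemma 1 and (8), the members of $\mathcal C$ that contain a crossing of $J_2$ or $J_4$ of length at most $T/(8\Lambda)$ have weight at most $\Phi/4$. Discard these and the exceptional family of Step 2. The remaining crossings have weight at least $\Phi/2$.

Let $\gamma$ be one of them, and choose a subwalk $\sigma$ that is a crossing of $[a+\delta,a+4\delta]$. It has at least four steps, and all its steps except possibly the first and last use inner edges. If $\gamma$ has $v$ distinct inner edges, then $1\le v<r_0$ and

$$R(\sigma)\le v+2\le3r_0.$$

The walk $\sigma$ begins with a crossing of $J_2$ and ends with a crossing of $J_4$, both longer than $T/(8\Lambda)$. It therefore has an initial block of more than $T/(8\Lambda)$ positions where $f<a+2\delta$. It also has a final block of more than $T/(8\Lambda)$ positions where $f>a+3\delta$.

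Choosing one position from each block gives at least $T^2/(64\Lambda^2)$ occurrences in $\gamma$ of walks from the family

$$\mathcal B=\{\beta:\ |\beta|\le T,\ R(\beta)\le3r_0,\ \Delta_\beta f\ge\delta\}.$$

Summing Lemma 1 over $\mathcal B$ yields

$$\sum_{\beta\in\mathcal B}\omega(\beta)\ge\frac{\Phi T^2}{128\Lambda^2}.\tag{10}$$

*Step 4: Conclusion.* For $\beta\in\mathcal B$ we also have $R(\beta)\le T$, so

$$q(|\beta|)\,q(R(\beta))\ge\frac1{3r_0T(1+\log T)^4}=\frac1{96\Lambda^2\Phi T^2(1+\log T)^4}.$$

Insert this and (10) into (6). The factor $\Phi T^2$ cancels, leaving

$$\mathcal D(f)\ge\frac{\delta^2}{2^{16}\Lambda^4(1+\log T)^4}.\tag{11}$$

By (7), $T\le M^4$ and $j\le2\sqrt{\log M}$. Hence

$$\frac1{\mathcal D(f)}\le25\cdot2^{16}(1+4\log M)^4\,e^{(8+2\log25)\sqrt{\log M}}.$$

Since $8+2\log25<14.5$, the theorem follows. □

**Proof of Corollary 1:**

Both sides of (2) vanish when $y\in A$. For $y\notin A$, the function $f=\mathcal G_A(\cdot,y)$ vanishes on $A$ and satisfies $f(x)-Kf(x)=I\{x=y\}/d(y)$ off $A$. Thus

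$$\mathcal D(f)=\sum_xd(x)f(x)\big(f(x)-Kf(x)\big)=f(y).$$

Theorem 1 with $z\in A$ gives $f(y)\le\rho$. The strong Markov property gives $f(x)=P_x(\tau_y<\tau_A)f(y)$, and (2) follows.

By reversibility, $\mathcal G_A$ is symmetric. For $x,y$ in the support of $\pi$,

$$2\pi(x)\pi(y)\le\frac{\pi(x)^2}{\mu(x)}\mu(y)+\frac{\pi(y)^2}{\mu(y)}\mu(x).$$

Consequently,

$$\Gamma_A\le\rho\sum_{x:\pi(x)>0}\frac{\pi(x)^2}{\mu(x)}\sum_y\mu(y)P_x(\tau_y<\tau_A).$$

The expectation of the inner sum is the probability that, among $k+1$ independent samples from $\mu$, a specified one is hit strictly before all the others. By exchangeability this is at most $1/(k+1)$, which gives (3). □

**Proof of Theorem 2:**

Scale $w$ so that $Z=1$, and condition on $A$. Regard the tours as an infinite i.i.d. sequence. By (F2),

$$EY^g=\sum_{x\notin A}\pi(x)g(x),\qquad E\tau^+=\frac M{d(A)}.$$

Put $\phi=\pi/d$. Since $0\le Y^g\le Y^1$, the Markov property and (F2) give

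$$\begin{aligned}E(Y^g)^2&\le2d(A)^2\,E\sum_{0<n<\tau^+}\phi(X_n)\sum_{n\le n'<\tau^+}\phi(X_{n'})\\&=2d(A)\sum_{x\notin A}\pi(x)\sum_y\mathcal G_A(x,y)\pi(y)=2d(A)\Gamma_A=:V.\end{aligned}$$

Given the past, each leap makes at most five queries on average. A tour therefore makes at most $5M/d(A)$ on average. With $\bar N=td(A)/(5M)$, Markov's inequality gives

$$P(N<n)\le n/\bar N\qquad(n\ge1).$$

Also $N\le t$, since every tour makes a query.

Let $e_n=\frac1n\sum_{i\le n}Y_i^g-EY^g$ for $n\ge1$, and $e_0=-EY^g$. Then $\hat Z_g-Z_g=e_N$. Doob's $L^2$ inequality gives

$$E\max_{2^i\le n<2^{i+1}}e_n^2\le\frac{8V}{2^i}.$$

By the Cauchy–Schwarz inequality,

$$E\big[|e_N|\,I\{2^i\le N<2^{i+1}\}\big]\le\sqrt{\frac{8V}{2^i}\cdot\frac{2^{i+1}}{\bar N}}=4\sqrt{V/\bar N}.$$

The event $N=0$ contributes at most $\sqrt V\min\{1,1/\bar N\}\le\sqrt{V/\bar N}$. Summing over $0\le i\le\log_2t$, we get

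$$E\big[|\hat Z_g-Z_g|\ \big|\ A\big]\le(5+4\log_2t)\sqrt{10M\Gamma_A/t}.$$

Average over $A$ using Jensen's inequality and (3). As $t\le M$, the logarithm is absorbed into $Ce^{8\sqrt{\log M}}$. This proves the bound for $\hat Z_g$, including the case $g\equiv1$.

Finally, $0\le\hat g\le1$ and

$$\hat g-\pi(g)=(\hat Z_g-Z_g)+\hat g\,(1-\hat Z_1),$$

which gives the bound for $\hat g$. □

**Proof of Theorem 3:**

We use only (5), which follows from $\mu\ge\alpha\pi$. Give $*$ the mass $\pi(A)$ and the degree $d(A)$. The jump rate between distinct states is the conductance (1), summed over $A$ where appropriate, divided by the mass of the departure state. This proves reversibility and the assertion about the stationary output.

Let

$$\xi_x=\sum_y\pi(y)P_x(\tau_y<\tau_A)=E_x\pi(\mathcal R),$$

where $\mathcal R$ is the set of nodes visited by the $K$-chain before $\tau_A$. Fix a trajectory that visits every node, and let $0\le v<1$. If $\pi(\mathcal R)>v$, then $A$ misses the shortest initial segment of this trajectory whose nodes have mass greater than $v$. By (5), this has probability at most $e^{-\alpha kv}$. Integrating, and using Jensen's inequality for the second bound, we obtain

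$$E\xi_x\le\frac1{\alpha k},\qquad Ee^{\alpha k\xi_x/2}\le2.$$

The first bound and (2) give $E\Gamma_A\le\rho/(\alpha k)$. This replaces (3) in the proof of Theorem 2, as claimed in Sect. 5.1. The second bound and a union bound show that, with probability at least $1-\eta$,

$$\max_x\sum_y\mathcal G_A(x,y)\pi(y)\le\rho\max_x\xi_x\le h.\tag{12}$$

Fix such an $A$. The sum in (12) is the expected time for the continuous-time process to reach $*$ from $x$.

Let $Q$ be the generator. The restriction of $-Q$ to $S\setminus A$ has inverse $(\mathcal G_A(x,y)\pi(y))_{x,y\notin A}$, whose row sums are at most $h$. The eigenvalues of this restriction are thus at least $1/h$. By interlacing, so are all nonzero eigenvalues $\lambda_i$ of $-Q$.

The spectral theorem and (F3) give

$$\psi(u):=\frac{p_u(*,*)}{\pi(A)}-1=\sum_ia_ie^{-\lambda_iu},\qquad a_i\ge0,\qquad\sum_i\frac{a_i}{\lambda_i}\le h.$$

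For $u\ge h/2$, the $\chi^2$-distance from stationarity at time $u$ is

$$\psi(2u)\le h\max_{\lambda\ge1/h}\lambda e^{-2\lambda u}=e^{-2u/h}.$$

Taking $u=h\log(1/\epsilon)$ gives the total variation bound.

By reversibility, the expected number of leaps up to time $u$ is

$$\sum_x\frac{d(x)}{\pi(x)}\int_0^up_v(*,x)\,dv=\sum_xd(x)\int_0^u\frac{p_v(x,*)}{\pi(A)}\,dv.$$

The expected time spent at $*$ is largest when the process starts there. So the right side is at most $M\int_0^u(1+\psi(v))\,dv\le M(u+h)$. Multiplying by five bounds the expected number of queries. □

**Proof of Theorem 4:**

Put $\alpha=1/\kappa_0$, $n=\lfloor(m-1)/2\rfloor$ and

$$\Delta=\left\lfloor\frac n{100}\min\left\{1,\sqrt{\frac m{\alpha kt}}\right\}\right\rfloor.$$

Since $k\le t\le m/20$, the quantity being rounded is at least one for large $m$. Rounding thus loses at most a factor of two.

Under hypothesis $H_\pm$, arrange $2n$ labels uniformly at random into an oriented red cycle of length $n\pm\Delta$ and an oriented blue cycle of length $n\mp\Delta$. Each cycle has a root, and an edge joins the two roots. The first two neighbors of a node are its successor and predecessor. Let $w\equiv1$, and let $g$ be the indicator of red, so that $\pi(g)=\frac12\pm\frac\Delta{2n}$.

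A reset returns a uniform red node with probability $\alpha$, a uniform blue node with probability $\alpha$, and the red root otherwise. Thus $\mu\ge\alpha\pi$. Call the first two kinds of reset *useful*. We reveal the roots in advance, and reveal the kind of each reset when it is made.

We bound the relative entropy between the two laws of the transcript. The label of a newly seen node is uniform among the unused labels under both hypotheses, and so contributes nothing. The known part of a cycle of length $n'$ consists of disjoint arcs, possibly single nodes, with $j$ edges in all. Given the transcript, these arcs and the unseen nodes are in uniformly random cyclic order. There are two kinds of informative operation.

- A query with an undetermined answer extends an arc. It meets each other known arc of that cycle with probability $1/(n'-j-1)$, and otherwise finds a new node.
- A useful reset meets each known node of its cycle with probability $1/n'$, and otherwise finds a new node.

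In both cases, there are $v$ specified outcomes of probability $1/\ell_\pm$ each, and one remaining outcome. For large $m$ we have $|\ell_+-\ell_-|=2\Delta$, $\ell_\pm\ge n/2$ and $v\le2t+2\le n/4$. The conditional relative entropy is at most the $\chi^2$-divergence, which equals

$$\frac{v\,(2\Delta)^2}{\ell_+^2\,\ell_-\,(1-v/\ell_-)}\le\frac{64v\Delta^2}{n^3}.$$

For a query, $v$ is at most the total number of useful resets, whose mean is at most $2\alpha k$. A reset is useful with probability $2\alpha$, and then $v\le4t$. By the chain rule, the total relative entropy is at most

$$\frac{64\Delta^2}{n^3}(2\alpha kt+8\alpha kt)\le0.064\,\frac mn<0.2.$$

By Pinsker's inequality, the two laws are within $1/2$ in total variation. The two values of $\pi(g)$ differ by $\Delta/n$, so the two mean absolute errors sum to at least $\Delta/(2n)$. Some instance therefore has error at least $\Delta/(4n)$, which is at least the stated bound. □

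**Proof of Proposition 1:**

Let $n=r^2$. Take a clique on $r$ nodes and attach $r$ leaves to each of them. Join one clique node by a bridge to a cycle on $n$ nodes, so that $m=\Theta(n)$. Let $w=0$ on the clique and $w=1$ elsewhere. Let $\mu=\pi$, and let $g$ be the indicator of the cycle. Then $Z_g=n$. Put $b=n/k$. Below, "w.h.p." means with probability tending to one as $r\to\infty$.

W.h.p. the set $A$ contains at least $k/3$ leaves and, by Chernoff's bound, at most $k/r$ leaves of any one clique node. Also $d(A)\le3k$. Fix such an $A$.

A tour starts at a leaf with probability at least $1/9$. After its first step, divide such a tour into trials. A trial starts at a clique node and takes two steps, followed by a third if one is needed to return from a leaf. For large $r$, a trial ends the tour or takes the bridge with probability at most

$$\frac{2(k/r+1)}{2r-1}\le\frac2b.$$

While the budget lasts, counting two-step walks within the clique shows that a trial makes a new query with probability at least $((r-1)^2-t)/(2r)^2\ge1/5$.

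The first $\lfloor b/4\rfloor$ trials are thus completed with probability at least $1/2$. The probability that they are completed within the budget with fewer than $b/40$ new queries is $o(1)$. So, whatever the past, each tour has probability at least $1/20$ of making at least $b/40$ new queries or exhausting the budget. Since $t/b\to\infty$, w.h.p.

$$N\le N_0:=\lceil1000\,t/b\rceil.$$

By (F2), the first $N_0$ tours traverse the bridge $2N_0/d(A)=o(1)$ times on average, so w.h.p. none of them does. Then only tours starting on the cycle contribute to $\sum_iY_i^g$. Their lengths can be coupled to be at most independent return times of simple random walk on $\mathbb Z$.

A sum of $j$ such return times exceeds $j^2u$ with probability $O(u^{-1/2})$. Apply this with $u=\log^4n$ to every power of two $j\le2N_0$. W.h.p., for all $j\le N_0$, the first $j$ tours spend at most $4j^2\log^4n$ steps on the cycle. Therefore

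$$\hat Z_g\le k+12kN_0\log^4n=O(n^{3\theta-1}\log^4n)=o(n).\qquad\square$$
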